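# Learning Affine Families of Dynamical Systems Across Environments: One Trajectory Each, Plus One per Conservation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-environment models of dynamical systems are often trained on one trajectory per environment and then run from new initial states. Bounds for i.i.d. samples do not cover this use. We determine how many trajectories it requires for unknown smooth families $\dot x=f(x)+G(x)c$, with state $x\in\mathbb R^d$ and unobserved context $c\in\mathbb R^k$. We assume Hörmander's bracket condition, injectivity of $G(x)$ and a boundedness condition. Contexts and initial states have an unknown joint density that is locally bounded below.

For a growing number $m$ of environments, the threshold is exactly $m+\kappa$ trajectories, where $\kappa$ counts the nontrivial conservation laws that are affine in $c$. We prove that $\kappa$ is bounded in terms of $d$ and $k$ alone. If $\kappa$ environments provide a second trajectory, every well-conditioned affine model with $s$ bounded derivatives that fits the data converges on compact sets at rate $m^{-s/d+o(1)}$. With fewer, no learner is consistent for all such systems and sampling laws. When $G(x)$ is not injective, finitely many second trajectories still identify the family under an excitation condition. The main tool is a Korn-type inequality for quantities that are nearly conserved on a random sample. The two-parameter Lotka–Volterra family has $\kappa=1$.

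## 1 Introduction

Physical data are usually collected in environments that obey related laws with different parameters. LEADS, introduced by Yin et al. [1], exploits this by writing the vector field of environment $e$ as a shared term plus a specific term, $f_e=f+g_e$. In its Lotka–Volterra and Gray–Scott experiments, it is trained on a single trajectory per environment and tested on other trajectories.

The accompanying theory does not explain this transfer. It treats training states as independent draws from the test distribution, whereas the states of one trajectory lie on a curve. Away from that curve, information about $f_e$ has to come from other environments, whose parameters are also unknown. This leads to two questions.

- **RQ1.** How many trajectories are needed to learn the dynamics of each environment at states it has never visited?
- **RQ2.** After training, how much data does a novel environment need?

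Some structure is necessary. If $g_e$ is only constrained in norm and $d\ge2$, it can be changed away from the trajectories of $e$ without affecting any data. We let the $g_e$ range over an unknown finite-dimensional space, as in [4]. The shared field and a basis of that space remain nonparametric. The three equations studied in [1] all depend affinely on the parameters that vary.

Under the assumptions of Section 2, we answer both questions without any genericity hypothesis on the system.

1. A single trajectory cannot distinguish a parameter of its environment from a conserved quantity of its initial state. The conserved quantities that matter form a space of finite dimension $\kappa$ (Proposition 1).
2. They are the only obstruction. A second trajectory in $\kappa$ environments yields a uniform generalization bound, and one snapshot then adapts the model to a novel environment (Theorem 1).
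3. Fewer than $\kappa$ second trajectories are insufficient, however many environments are observed (Theorem 2).

Theorem 3 extends the sufficiency of finitely many second trajectories to families that may have more parameters than state variables.

## 2 Approach

### 2.1 Problem setting

Let $U\subset\mathbb R^d$ be bounded, open and connected. Environment $e$ has an unobserved context $c_e\in\mathbb R^k$ and follows $\dot x=f_{c_e}(x)$, where
$$f_c(x)=f(x)+G(x)c,\qquad G=(g_1,\dots,g_k).$$
The fields $f,g_1,\dots,g_k$ are smooth and unknown. Write $\varphi^c_t$ for the flow of $f_c$ inside $U$. We use two structural assumptions.

- **(A1)** The fields $f,g_1,\dots,g_k$ and their iterated Lie brackets span $\mathbb R^d$ at each point of $U$.
- **(A2)** $G(x)$ is injective at each point of $U$.

Assumption (A1) is Hörmander's condition. It allows $k$ to be much smaller than $d$.

The triples $(c_e,x_e,x_e')$ are i.i.d., with bounded contexts. They have an unknown density on $\mathbb R^k\times U\times U$. For some open ball $\mathcal C\subset\mathbb R^k$, this density is bounded below by a positive constant on each compact subset of $\mathcal C\times U\times U$. Initial states may depend on the context.

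Each of $m$ environments provides the trajectory from $x_e$. The first $q$ also provide the trajectory from $x'_e$, so there are $m+q$ trajectories in all. A trajectory is recorded until time $T>0$ or until it leaves $U$. A *snapshot* is a pair $(x,f_{c_e}(x))$ on a recorded trajectory.

### 2.2 Conservation laws

For $h=(h_0,\dots,h_k):U\to\mathbb R^{k+1}$, put $\bar c=(1,c)$ and $H(x,c)=h(x)\cdot\bar c$. The space of *affine conservation laws* is
$$\mathcal K=\{h\text{ smooth}:\ f_c(x)\cdot\nabla_xH(x,c)=0\ \text{ for all }x\in U,\ c\in\mathbb R^k\}.$$
The condition is polynomial in $c$, so it suffices to check it on $\mathcal C$. Constant functions $h$ are trivial laws, and we set
$$\kappa=\dim\mathcal K-(k+1).$$

**Proposition 1 (Finiteness).** *Under (A1), an element of $\mathcal K$ is determined by its derivatives of order at most $d$ at any one point. Hence*
$$\kappa\le(k+1)\left(\binom{2d}{d}-1\right).$$

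The proof is in Sup. A. Without (A1), $\kappa$ can be infinite, since every smooth function of a first integral common to all the $f_c$ is conserved.

Our last assumption excludes blow-up at the boundary.

- **(A3)** The functions $f$, $G$, the pseudo-inverse $G^+$ and each element of $\mathcal K$ are bounded on $U$, as is each of their derivatives.

If (A1) and (A2) hold on a connected open set $U'$, then (A3) holds on every sufficiently large connected open $U\Subset U'$. Indeed, by Proposition 1, restriction of laws is injective. So $\dim\mathcal K$ is eventually constant along an exhaustion of $U'$, and from then on all laws extend to $U'$.

## 3 Generalization from $m+\kappa$ trajectories

### 3.1 Upper bound

**Definitions.** Fix an integer $s\ge1$ and a constant $B\ge1$. The hypothesis space $\mathcal H_{s,B}$ consists of pairs $(\hat f,\hat G)$ of $W^{s,\infty}(U)$ norm at most $B$ such that $|\hat G(x)b|\ge|b|/B$ for all $x$ and $b$. The number of columns of $\hat G$ need not equal $k$. For $s=1$, the norm controls the supremum and the local Lipschitz constant, the two quantities penalized in [1].

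Very little of the data is needed. We use the initial snapshot of every trajectory. On each first trajectory we use one more snapshot, at an independent uniform time $\tau_e\in[0,T]$, if it was recorded. Given fitted contexts $\hat c_e$, let $\widehat{\mathrm{er}}$ be the maximum of $|\hat f+\hat G\hat c_e-f_{c_e}|$ over these snapshots. For $\zeta\in(0,1)$, set
$$r_m=m^{-(1-\zeta)s/d}.$$

**Stability of conservation laws.** Let $\hat D(h)$ be the maximum of $|H(\varphi^{c_e}_{\tau_e}x_e,c_e)-H(x_e,c_e)|$ over the recorded pairs. The key estimate says that a quantity nearly conserved on the sample is uniformly close to an exact law (proof in Sup. B).

**Proposition 2 (Sampled Korn inequality).** *Assume (A1)–(A3). Fix $s$, $\zeta$ and a compact $K\subset U$. There is a constant $C$, independent of $m$, such that with probability at least $1-C/m$, every $h$ with $\|h\|_{W^{s,\infty}(U)}\le1$ satisfies*
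$$\inf_{h^\star\in\mathcal K}\ \sup_K|h-h^\star|\le C\big(\hat D(h)+r_m\big).$$

**Sample complexity.** Each second trajectory removes one dimension of $\mathcal K$, until only constants remain. This gives the main bound (proof in Sup. C).

**Theorem 1 ($\kappa$ second trajectories suffice).** *Assume (A1)–(A3) and $q\ge\kappa$. Fix $s,B,\zeta$, a compact $K\subset U$, and $R,\delta>0$. There is a constant $C$, independent of $m$, such that the following holds with probability at least $1-\delta$. For every $(\hat f,\hat G)\in\mathcal H_{s,B}$ with any fitted contexts, every $|c|\le R$, every $\hat c$ and every $x\in K$,*
$$\sup_K|\hat f+\hat G\hat c-f_c|\le C\Big(\widehat{\mathrm{er}}+r_m+|\hat f(x)+\hat G(x)\hat c-f_c(x)|\Big).\tag{1}$$

For **RQ1**, take $c=c_e$, $\hat c=\hat c_e$ and $x=x_e$. Every training environment that starts in $K$ is then learned on all of $K$, with error $O(\widehat{\mathrm{er}}+r_m)$. For large $B$ the true system belongs to $\mathcal H_{s,B}$, so $\widehat{\mathrm{er}}=0$ is attainable. Grönwall's inequality transfers the bound to finite-horizon forecasts in the interior of $K$.

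**Novel environments.** For **RQ2**, freeze $(\hat f,\hat G)$ and fit $\hat c$ to one snapshot of the new environment, taken at $x\in K$. By (1), the residual at that snapshot controls the error on all of $K$. The least-squares residual is itself $O(\widehat{\mathrm{er}}+r_m)$ with high probability for large $m$ (Sup. C). The new context need not lie in the support of the training distribution.

### 3.2 Lower bounds

**Theorem 2 ($\kappa$ second trajectories are necessary).** *Assume (A1)–(A3) and $q<\kappa$. Let $K\subset U$ be compact with nonempty interior. The given system and sampling law belong to a collection indexed by a ball of $\mathbb R^\kappa$, all of whose members satisfy the assumptions of Section 2 with the same $\kappa$, with the following property.*

*For every $\delta>0$ there is $\varepsilon>0$ such that, for every $m\ge\kappa$ and every learner, even one observing complete trajectories, some member forces a sup-norm error of at least $\varepsilon$ on $K$ in environment number $\kappa$, with probability at least $1-\delta$.*

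The exponent $s/d$ is also optimal when the number of snapshots per trajectory is fixed.

**Proposition 3.** *Assume (A1)–(A3), and let $K$ be as in Theorem 2. Suppose each trajectory is observed through at most $n$ snapshots, at times independent of the system. There is a class of systems on which Theorem 1 holds with a common constant, and on which every learner has worst-case probability at least $1/4$ of an error of order $m^{-s/d}$ or more. This holds for every $q\le m$, even if the contexts are revealed.*

Both proofs are in Sup. D.

### 3.3 Families with dependent directions

Assumption (A2) forces $k\le d$. The following weaker condition allows any $k$.

- **(A2′)** For each $x\in U$ and a dense set of contexts $c$, no field $Gb$ with $b\ne0$ vanishes on a time interval of the trajectory of $f_c$ through $x$.

**Theorem 3.** *Assume (A1) and (A2′), and observe complete trajectories from the infinite sequence of environments. Consider hypotheses with $k$ columns, $W^{1,\infty}(U)$ norm at most $B$, and fitted contexts $|\hat c_e|\le B$. Almost surely there is a finite $q$ with the following property. Every hypothesis that exactly fits all first trajectories, and the second trajectories of the first $q$ environments, satisfies*
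$$\{\hat f+\hat G\hat c:\hat c\in\mathbb R^k\}=\{f_c:c\in\mathbb R^k\}.$$

The proof is in Sup. E.

## 4 Examples

**Additive forcing.** Let $G=I$, let $U$ be convex, and let $f$ be smooth near $\overline U$. Write $H=h_0+w\cdot c$ and sort the conservation equation by degree in $c$.

The quadratic terms say that $Dw$ is skew-symmetric, so $Dw$ is a constant skew matrix $W$. The linear terms say that $\nabla h_0=-Wf$. The constant term then vanishes automatically. Thus (A1)–(A3) hold and
$$\kappa=\dim\{W\text{ skew-symmetric}:Wf\text{ is a gradient}\}.$$
For $f=0$ this gives $\kappa=d(d-1)/2$. In the plane, $\kappa=1$ if $\operatorname{div}f\equiv0$, and $\kappa=0$ otherwise.

**Lotka–Volterra.** Consider $\dot u=\alpha u-\beta uv$ and $\dot v=\delta uv-\gamma v$, with $\beta,\delta$ fixed. In the coordinates $x=(\log u,\log v)$ this is additive forcing, with
$$f=(-\beta e^{x_2},\delta e^{x_1}),\qquad c=(\alpha,-\gamma).$$
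The divergence is zero, so $\kappa=1$. Infinitely many environments with one trajectory each leave the dynamics undetermined. One further trajectory, in a single environment, removes the ambiguity for all of them.

**Gray–Scott kinetics.** Without diffusion, the equations are $\dot u=-uv^2+F(1-u)$ and $\dot v=uv^2-(F+k_0)v$. For $u<1$ and $v>0$, the coordinates $x=(\log(1-u),\log v)$ give additive forcing, with
$$f=\big((e^{-x_1}-1)e^{2x_2},\ (1-e^{x_1})e^{x_2}\big),\qquad c=-(F,F+k_0).$$
The divergence vanishes on no open set, so $\kappa=0$.

**Navier–Stokes truncations.** A Galerkin system has the form $\dot x=-Ax+Q(x,x)+Gc$. Here $A$ is positive definite, $Q$ is bilinear with $x\cdot Q(x,x)=0$, and $G$ is constant and injective. Let $U$ be a ball centered at zero.

For small $c$, the energy inequality keeps trajectories in $U$ and drives them into a small ball where the flow contracts. They all converge to one equilibrium. A conserved $H(\cdot,c)$ is therefore constant for all small $c$, which gives $\kappa=0$. Theorem 1 applies with $q=0$ whenever the forced modes satisfy (A1); see [17] for examples with few forced modes.

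## 5 Related work

The bounds in [1] adapt Baxter's theory [2] and concern the distribution from which training states are drawn. The same is true of guarantees for very few samples per task [7]. Context-based models of dynamics were developed in [3, 5]. Blanke and Lelarge [4] study the affine architecture used here and prove parameter identification in a regression setting. Ye et al. [6] prove identifiability of latent dynamics using several context samples from each environment.

For a single system, Shumaylov et al. [8] show that a first integral obstructs discovery from one trajectory. That is the closest precedent for the obstruction in Theorem 2. Sontag [9] counts the experiments needed for a known analytic model, and Boullé et al. [10] study one-shot identification with a prescribed dictionary. Schötz [11] obtains nonparametric rates for one ODE. In the present setting the dictionary and the contexts are both unknown.

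Several ideas in the proofs have earlier sources. Lemma S1 is Krener's accessibility argument [12]. Smoothing by averaging over iterated flows is central to [13]. Proposition 2 is an analogue of nonlocal Korn inequalities [14], and its reconstruction from random neighbors resembles self-correction [15]. Tracking orders of vanishing along chains of curves, as in Proposition 1, is familiar in algebraic geometry [16].

## 6 Discussions

**Limitations.** Snapshots include velocities, and we do not analyze the optimization that fits them. The constant in Theorem 1 comes from compactness and depends on the system. The rate degrades with $d$ and misses the lower bound by an arbitrarily small power of $m$. Theorem 3 gives neither a rate nor an exact count.

Theorem 2 uses sampling laws in which the initial state depends on the context. A learner told that they are independent could have additional information. Exact fits to the data are nevertheless non-unique under every sampling law when $q<\kappa$ (Sup. D).

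The affine structure matters. If arbitrary smooth dependence on $c$ is allowed and $\kappa\ge1$, no fixed $q$ makes exact fits unique (Sup. D).

**Conclusion.** For the families considered here, many environments with one trajectory each reduce a nonparametric learning problem to a finite-dimensional ambiguity. Conservation laws describe that ambiguity, and each one costs exactly one additional trajectory.

---

# Supplemental Material

Constants $C$ may change from line to line. They never depend on $m$ or on the function being estimated. Lebesgue measure is written $\operatorname{vol}$.

## A Proof of Proposition 1

The Chow–Rashevskii theorem states that, under the bracket condition, any two points of a connected open set are joined by finitely many arcs of the given fields, run forward or backward. The fields $f_c$ with $c\in\mathcal C$ have the same linear span as $f,g_1,\dots,g_k$. Subdividing arcs gives the following principle.

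**(P)** Let $O\subset U$ be nonempty. Suppose that $\varphi^c_t x\in O$ implies $x\in O$ whenever $c\in\mathcal C$ and $0<|t|<T/2$. Then $O=U$.

**Lemma S1.** *Fix $x\in U$ and $j\le d$. The map*
$$(c_i,t_i)_{i\le j}\mapsto\varphi^{c_j}_{t_j}\cdots\varphi^{c_1}_{t_1}x$$
*has rank at least $j$ on an open dense subset of its domain in $(\mathcal C\times\mathbb R)^j$.*

*Proof.* Openness is clear, as is the case $j=0$. Assume the claim for some $j<d$. Any nonempty open set of parameters for $j+1$ arcs contains a product $W_1\times W_2$ of open sets, where $W_2$ concerns the last arc. By induction, some $j$-dimensional slice of $W_1$ is mapped diffeomorphically onto a submanifold $\Sigma$.

If $f,g_1,\dots,g_k$ were everywhere tangent to $\Sigma$, their brackets would be too, contradicting (A1). So at some $y\in\Sigma$ we have $f_c(y)\notin T_y\Sigma$ for a dense set of $c$. Choose $(c,t)\in W_2$ with such a $c$. The image of the differential contains $D\varphi^c_t(T_y\Sigma\oplus\mathbb Rf_c(y))$, which has dimension $j+1$. ∎

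*Proof of Proposition 1.* Let $h\in\mathcal K$. Suppose its derivatives of order at most $j$ vanish at $x$, where $j\ge1$. The same then holds for $H$ at $(x,c)$, jointly in both variables.

The local diffeomorphism $(x,c)\mapsto(\varphi^c_tx,c)$ preserves $H$. So the derivatives of $H$ of order at most $j$ vanish at $(\varphi^c_tx,c)$. Since
$$h_i=\partial_{c_i}H\quad(i\ge1),\qquad h_0=H-\sum_i c_i\partial_{c_i}H,$$
the derivatives of $h$ of order at most $j-1$ vanish at $\varphi^c_tx$.

Start with $j=d$. Then $h$ vanishes at the endpoint of every chain of $d$ arcs from $x$. By Lemma S1, these endpoints contain an open set.

If $h$ vanishes near $\varphi^c_ty$, then $H$ vanishes near $(y,c)$, so $h$ vanishes near $y$. Applying (P) to the interior of the zero set gives $h=0$. A scalar function has $\binom{2d}{d}$ derivatives of order at most $d$, which yields the bound. ∎

**Lemma S2.** *Let $(c_e,x_e,y_e)$, $e\le\kappa$, be independent triples with densities. Almost surely, the functionals*
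$$\ell_e(h)=H(x_e,c_e)-H(y_e,c_e)$$
*are linearly independent on $\mathcal K$. Their common kernel therefore consists of the constants.*

*Proof.* Suppose $h\in\mathcal K$ satisfies $H(x,c)=H(y,c)$ on a set of positive measure. The gradient of a smooth function vanishes almost everywhere on its zero set. Hence $\nabla_xH(x,c)=0$ on a set of positive measure.

This gradient is affine in $c$, so $Dh=0$ on a set of positive measure. Almost everywhere on that set, all higher derivatives vanish too. At such a point $x_0$, Proposition 1 applied to $h-h(x_0)$ shows that $h$ is constant.

Now condition on the first $e-1$ triples, where $e\le\kappa$. Their functionals annihilate some nonconstant $h\in\mathcal K$, and $\ell_e(h)\ne0$ almost surely. ∎

## B Proof of Proposition 2

### B.1 A reproducing formula

We treat two cases together. In the main case, $E\equiv1$ and $p=r=1$. In Sup. E, $E=G$, $p=d$ and $r=k$, and (A2′) is assumed. In both cases $E(x)$ is a $p\times r$ matrix.

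Let $\Omega$ be the open set of $\omega=(x,c,t_1,\dots,t_r)$ such that $c\in\mathcal C$, $0<|t_i|<T/2$, and each $x_i=\varphi^c_{t_i}x$ is defined. Set $x_0=x$. For $Z:U\to\mathbb R^{p\times(k+1)}$, define the *defect*
$$\Delta_Z(\omega)=\inf_{b\in\mathbb R^r}\ \max_{0\le i\le r}|Z(x_i)\bar c-E(x_i)b|.$$
In the main case, $\Delta_h(x,c,t)=\tfrac12|H(\varphi^c_tx,c)-H(x,c)|$.

**One step.** At a point $y$, choose tuples $\omega^l=(y,c^l,t^l_1,\dots,t^l_r)\in\Omega$ for $l=0,\dots,k$, and put $y_{li}=\varphi^{c^l}_{t^l_i}y$. Call the choice *admissible* if the $c^l$ are affinely independent and each stacked matrix $\mathbf E_l=(E(y_{li}))_{i=1}^r$ is injective.

Admissibility is an open condition. Admissible choices exist with all $(c^l,t_i^l)$ arbitrarily close to any given valid pair $(c,t)$. This is immediate for $E=1$. For $E=G$, take contexts from (A2′), and choose the times successively so that each reduces the remaining kernel.

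For an admissible choice, eliminating $b$ gives
$$Z(y)\bar c^l=E(y)\mathbf E_l^+\big(Z(y_{li})\bar c^l\big)_i+O(\Delta_Z(\omega^l)).$$
The vectors $\bar c^l$ form a basis, so
$$\Big|Z(y)-\sum_{l,i}M_{li}Z(y_{li})\Big|\le C\sum_l\Delta_Z(\omega^l).\tag{S1}$$
The linear maps $M_{li}$ depend smoothly on $y$ and on the choice, and $C$ is locally uniform.

**Lemma S3.** *Each point of $U$ is the center of a closed ball $V$ with the following property. There are a closed parameter ball $\Theta$ and finitely many maps $y_a,M_a,\omega_b$, smooth near $V\times\Theta$, such that for all $Z$,*
$$\Big|Z(x)-\sum_aM_a(x,\theta)Z(y_a(x,\theta))\Big|\le C\sum_b\Delta_Z(\omega_b(x,\theta)).\tag{S2}$$
*Each $y_a(x,\cdot)$ is a submersion into $U$. Each $\omega_b$ is a submersion into $\Omega$, and its stacked matrix is injective.*

*Proof.* Apply (S1) at the given point, then at each point it produces, down to depth $d$. Use separate parameters at every node. The admissible trees form a nonempty open subset of a Euclidean parameter space.

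Each leaf $y_a$ is the endpoint of a chain whose $d$ pairs $(c,t)$ are distinct coordinates of that space. By Lemma S1, its differential in the parameters has rank $d$ on an open dense set. There are finitely many leaves, so some admissible tree makes all of them submersions.

Each tuple $\omega_b$ consists of a node and parameters on which that node does not depend. For fixed $\theta$, the node is a local diffeomorphism of the root $x$. Thus $\omega_b$ is a submersion. Shrinking $V$ and $\Theta$ completes the proof. ∎

We will use two consequences.

*Smoothing.* Integrate the expression in (S2) against a smooth probability density supported inside $\Theta$. A submersion pushes this density to a smooth one. For locally bounded measurable $Z$ and $x\in V$, we obtain
$$\Big|Z(x)-\int S(x,y)Z(y)\,dy\Big|\le C\sum_b\int_\Theta\Delta_Z(\omega_b(x,\theta))\,d\theta,\tag{S3}$$
where $S$ is smooth and supported, in $y$, in a compact subset of $U$.

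*Level sets.* For each compact $K\subset U$, there are compact sets $K'\subset U$ and $\Omega'\subset\Omega$, and constants $\beta,C>0$, such that for all measurable $Z$ and all $\tau>0$,
$$\operatorname{vol}\{y\in K':|Z|>\tau\}\le\beta
\ \Longrightarrow\
\operatorname{vol}\{x\in K:|Z|>C\tau\}\le C\operatorname{vol}\{\omega\in\Omega':\Delta_Z>\tau\}.\tag{S4}$$

By a finite cover, it suffices to check this for $K=V$. For uniform $\theta$, the leaves have densities bounded uniformly in $x$. So for small $\beta$, at least half of the parameters give $|Z|\le\tau$ at every leaf. If $|Z(x)|>C\tau$, then (S2) forces some $\Delta_Z(\omega_b)>\tau$ for each such parameter. Integrate in $x$. On a compact set, preimages under a submersion increase volume by at most a constant factor, which proves (S4).

### B.2 Stability in measure

For the rest of Sup. B, $E=1$.

**Lemma S4.** *Given a compact $K\subset U$ and $\beta>0$, there are a compact $\Omega_*\subset\Omega$ and $\eta,C>0$ with the following property. If $h$ is continuous, $\tau>0$ and $\operatorname{vol}\{\omega\in\Omega_*:\Delta_h>\tau\}\le\eta$, then some $h^\star\in\mathcal K$ satisfies*
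$$\operatorname{vol}\{x\in K:|h-h^\star|>C\tau\}\le\beta.$$

*Proof.* Enlarge $K$ and decrease $\beta$ so that they serve as $K'$ and $\beta$ in (S4) for some ball $V_0$. Define the positively homogeneous quantities
$$[h]=\inf\{\lambda>0:\operatorname{vol}\{x\in K:|h|>\lambda\}\le\beta\},\qquad D(h)=\inf_{h^\star\in\mathcal K}[h-h^\star].$$

Suppose the lemma fails. Take counterexamples along an exhaustion of $\Omega$, with $\eta=1/n$ and $C=n$. After subtracting laws and rescaling, we obtain $h_n$ such that
$$D(h_n)=1,\qquad[h_n]<2,\qquad\Delta_{h_n}\to0\text{ locally in measure}.$$

Call a point *tame* if, for some neighborhood $V$ and some constant $L$, we have $\operatorname{vol}\{x\in V:|h_n|>L\}\to0$. By (S4), the interior points of $V_0$ are tame.

Suppose $\varphi^c_tx$ is tame, with $(x,c,t)\in\Omega$. Apply (S1) near $x$ with parameters near $(c,t)$, so that all leaves lie in the corresponding neighborhood of $\varphi^c_tx$. The leaves and the tuples $\omega^l$ are submersions jointly in the root and the parameters. Outside a set of vanishing measure, all leaf values and defects in (S1) are therefore bounded. So $x$ is tame, and by (P) every point is tame.

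We can thus set $h_n$ to zero on sets of locally vanishing measure and obtain a locally uniformly bounded sequence $\tilde h_n$. Its defects tend to zero locally in measure, hence in $L^1_{\rm loc}(\Omega)$.

By (S3), on each ball $V$ the function $\tilde h_n$ differs from $\int S(\cdot,y)\tilde h_n(y)\,dy$ by $o(1)$ in $L^1$. These integrals are bounded in $C^1$. Hence a subsequence of $\tilde h_n$ converges in $L^1_{\rm loc}$ to some $h$.

The limit satisfies $h=\int S(\cdot,y)h(y)\,dy$ on each ball, so it has a smooth representative. Its defect vanishes, so $h\in\mathcal K$. Convergence in measure gives $[h_n-h]\to0$ along the subsequence, contradicting $D(h_n)=1$. ∎

### B.3 From the sample to level sets

The reversal $(x,c,t)\mapsto(\varphi^c_tx,c,-t)$ is a diffeomorphism of $\Omega$ that preserves $\Delta_h$. For the analysis, keep the samples $(x_e,c_e,\tau_e)$ that lie in $\Omega$, and reverse each with probability $1/2$. The resulting points $\omega_e$ are independent and have a density locally bounded below on $\Omega$. They satisfy $\Delta_h(\omega_e)\le\hat D(h)$.

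**Lemma S5.** *Fix $L\ge1$ and a compact $\Omega'\subset\Omega$. Let the compact set $K'\subset U$ contain both endpoints of every $\omega\in\Omega'$ in its interior. For large $m$, with probability at least $1-1/m$,*
$$\operatorname{vol}\{\omega\in\Omega':\Delta_h>C\tau\}\le m^{-\zeta/2}\operatorname{vol}\{x\in K':|h|>\tau\}$$
*for all $\|h\|_{W^{s,\infty}}\le L$ and all $\tau\ge\hat D(h)+Cr_m$.*

*Proof.* For $\tau\ge L$ the left side is zero if $C$ is large. By rounding up, it suffices to consider the $O(\log m)$ dyadic values of $\tau$ between $r_m$ and $2L$.

Cover the endpoints by grid cubes of side $\rho=m^{-(1-\zeta)/d}$, so that $\rho^s=r_m$. For large $m$ these cubes lie in $K'$. On each cube, take the Taylor polynomial of $h$ of degree $s-1$ at the center, and round its coefficients to multiples of $\rho^s$. It differs from $h$ by at most $Cr_m\le\tau$. There are at most $m^C$ possible pairs of a cube and a rounded polynomial.

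Call a cube *active* if $|h|>5\tau$ somewhere on it. Its polynomial then has supremum above $4\tau$. By equivalence of norms on polynomials of bounded degree, it exceeds half its supremum on a fixed fraction of the cube. There $|h|>\tau$. The number $N$ of active cubes therefore satisfies
$$N\le C\rho^{-d}\operatorname{vol}\{x\in K':|h|>\tau\}.\tag{S5}$$

Let $h^\flat$ equal the rounded polynomial on active cubes and zero on the others. Then $|h-h^\flat|\le5\tau$ on all the cubes. For a given $N\ge1$, there are at most $m^{CN}$ pairs $(h^\flat,\tau)$.

Put $C_1=1+5\sup_{\mathcal C}|\bar c|$ and
$$W=\{\omega\in\Omega':\Delta_{h^\flat}>C_1\tau\}.$$
This set contains no sample point, and it contains $\{\omega\in\Omega':\Delta_h>2C_1\tau\}$. It is empty when $N=0$.

A fixed subset of $\Omega'$ of volume $v$ is missed by all samples with probability at most $e^{-mv/C}$. Take a union bound over $N\ge1$ and over the pairs $(h^\flat,\tau)$. With probability at least $1-1/m$, every such missed set satisfies
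$$\operatorname{vol}W\le CN\,\frac{\log m}{m}.$$
Combine this with (S5) and $m\rho^d=m^\zeta$. ∎

### B.4 Completion of the proof

Small values of $m$ are absorbed into $C$. Choose an integer $J$ with $J\zeta/2>s$.

**Choice of sets.** Construct compact sets $K_0\subset\dots\subset K_J\subset U$, with $K$ in the nonempty interior of $K_0$. Given $K_j$, let $K_j',\Omega_j,\beta_j$ come from (S4). Choose $K_{j+1}$ to contain $K_j$, $K'_j$ and all endpoints of $\Omega_j$ in its interior.

By Proposition 1 and (A3), $\sup_{K_0}|\cdot|$ is a norm on $\mathcal K$, equivalent to the $W^{s,\infty}(U)$ norm. Every $h^\star\in\mathcal K$ therefore satisfies $|h^\star|\ge\frac12\sup_{K_0}|h^\star|$ on a ball of fixed radius inside $K_J$. Take $\beta$ smaller than the volume of that ball and than every $\beta_j$.

**Initial approximation.** Let $\|h\|_{W^{s,\infty}}\le1$ and put $\tau=\hat D(h)+Cr_m$, so that $\tau\le C$. Take $\Omega_*$ and $\eta$ from Lemma S4 for $(K_J,\beta)$. For large $m$, Lemma S5 gives
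$$\operatorname{vol}\{\omega\in\Omega_*:\Delta_h>C\tau\}\le m^{-\zeta/2}\operatorname{vol}U\le\eta.$$
So there is $h^\star\in\mathcal K$ such that $u=h-h^\star$ satisfies
$$\operatorname{vol}\{x\in K_J:|u|>\tau_J\}\le\beta,\qquad\tau_J=C\tau.$$
By the choice of $\beta$, the norm of $h^\star$ is bounded by a constant. Hence $\|u\|_{W^{s,\infty}}\le L$ for a deterministic $L$. Also $\hat D(u)=\hat D(h)$.

**Iteration.** Work on the event that Lemma S5 holds with this $L$ for all the pairs $(\Omega_j,K_{j+1})$. Increase the constant in $\tau_J$ so that the lemma applies to $u$ at that level. Set $\tau_j=C\tau_{j+1}$ with $C$ large, and
$$v_j=\operatorname{vol}\{x\in K_j:|u|>\tau_j\}.$$
If $v_{j+1}\le\beta$, then Lemma S5 followed by (S4) gives
$$v_j\le Cm^{-\zeta/2}v_{j+1}\le\beta.$$
After $J$ steps, $v_0\le Cm^{-J\zeta/2}=o(m^{-s})$.

Suppose $|u(x)|>2\tau_0$ at some $x\in K$. The gradient bound then gives $|u|>\tau_0$ on a ball of radius $r_m/C$ inside $K_0$. That ball has volume at least $m^{-s}/C$, a contradiction. Thus $\sup_K|u|\le2\tau_0\le C\tau$. We used Lemma S5 $J+1$ times, which gives the stated probability. ∎

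## C Proof of Theorem 1

For a hypothesis $(\hat f,\hat G)$, define
$$\Phi(y,c)=\hat G(y)^+\big(f_c(y)-\hat f(y)\big),\qquad N(y,c)=f_c(y)-\hat f(y)-\hat G(y)\Phi(y,c).$$
Both are affine in $c$. Their coefficients are bounded in $W^{s,\infty}$, uniformly over $\mathcal H_{s,B}$. Moreover,
$$\hat f(y)+\hat G(y)\hat c-f_c(y)=\hat G(y)\big(\hat c-\Phi(y,c)\big)-N(y,c).\tag{S6}$$
The two terms on the right are orthogonal. So the error at $y$ is comparable to $|\hat c-\Phi(y,c)|+|N(y,c)|$.

Let $H=h\cdot\bar c$ be any scalar component of $\Phi$ or $N$. By (S6), its values at two snapshots of the same environment differ by at most $C\,\widehat{\mathrm{er}}$. With $y_e=x'_e$ in Lemma S2, this gives
$$\hat D(h)+\max_{e\le\kappa}|\ell_e(h)|\le C\,\widehat{\mathrm{er}}.$$

By that lemma, we can enlarge $K$ and fix $C$ so that two properties hold with probability at least $1-\delta/2$. First, the points $x_e,x'_e$ with $e\le\kappa$ lie in $K$. Second, every $h^\star\in\mathcal K$ is within $C\max_{e\le\kappa}|\ell_e(h^\star)|$ of a constant on $K$. This event does not depend on $m$.

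For large $m$, Proposition 2 also holds with probability at least $1-\delta/2$. It provides $h^\star\in\mathcal K$ within $C(\widehat{\mathrm{er}}+r_m)$ of $h$ on $K$. The same bound then holds for each $|\ell_e(h^\star)|$, so $h$ is within $C(\widehat{\mathrm{er}}+r_m)$ of a constant. Therefore, for $x,y\in K$ and $|c|\le R$,
$$|\Phi(y,c)-\Phi(x,c)|+|N(y,c)-N(x,c)|\le C(\widehat{\mathrm{er}}+r_m).\tag{S7}$$
For the remaining finitely many $m$, (S7) holds after increasing $C$, because its left side is bounded. Applying (S6) at $y$ and at $x$ proves (1). ∎

**The least-squares residual.** At a snapshot $x\in K$ of a novel environment, this residual is $|N(x,c)|$. Let $m\ge k+1$. At the cost of an arbitrarily small probability, we may assume that $x_1,\dots,x_{k+1}\in K$ and that $\bar c_1,\dots,\bar c_{k+1}$ form a basis with bounded inverse. We have $|N(x_e,c_e)|\le\widehat{\mathrm{er}}$. Since $N$ is affine in $c$, (S7) gives $|N(x,c)|\le C(\widehat{\mathrm{er}}+r_m)$.

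## D Proofs of the lower bounds

### D.1 Proof of Theorem 2

**The alternatives.** Parametrize a complement of the constants in $\mathcal K$ linearly by $a\in\mathbb R^\kappa$, writing $h^a$ and $H^a$. Let $\mathbf e_1$ be the first basis vector of $\mathbb R^k$. For $a$ in a small ball, define
$$\Phi^a(x,c)=c+H^a(x,c)\mathbf e_1,\qquad
f^a_c(x)=f_c(x)-\frac{H^a(x,c)}{1+h^a_1(x)}\,g_1(x).$$
By (A3), the denominator is bounded away from zero. The family $f^a_c$ is affine in $c$, and substitution shows that
$$f^a_{\Phi^a(x,c)}(x)=f_c(x).$$
Since $\Phi^a$ is conserved, the trajectory of $f_c$ from $x$ is also the trajectory of $f^a_{\Phi^a(x,c)}$ from $x$.

The old and new fields are related by a smooth invertible matrix, so (A1) is preserved. The same holds for the columns of $G$, which gives (A2). Composition with $\Phi^a$ is a linear bijection between the two spaces of conservation laws. Thus $\kappa$ and (A3) are preserved.

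Give member $a$ the sampling law of $(\Phi^a(x_e,c_e),x_e,x'_e)$. For small $a$, it satisfies Section 2.1 with a smaller ball of contexts.

**The information in the data.** Under member $a$, the vector field of environment $e$ is
$$f_{c_e}(y)+w_e(a,y)\,g_1(y),\qquad
w_e(a,y)=\frac{H^a(x_e,c_e)-H^a(y,c_e)}{1+h^a_1(y)}.\tag{S8}$$
Its first trajectory does not depend on $a$. Its second is the trajectory of the original family from $x'_e$, with context $c_e+w_e(a,x'_e)\mathbf e_1$.

Draw $a$ uniformly from the ball. Put $y_e=x'_e$ for $e\le q$, and draw $y_e$ uniformly from $K$ for $q<e\le\kappa$. Reveal to the learner all the original triples and all the $y_e$. The data then depend on $a$ only through the first $q$ coordinates of
$$W(a)=\big(w_e(a,y_e)\big)_{e\le\kappa}.$$

This map is rational, and by Lemma S2 its differential at zero is almost surely invertible. Its Jacobian is therefore nonzero almost everywhere, so $W(a)$ has a conditional density.

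In particular, given everything the learner knows, $W_\kappa$ has a density. This conditional law involves only the first $\kappa$ environments, so it does not depend on $m$. The largest mass it gives to an interval of length $\varepsilon$ tends to zero almost surely as $\varepsilon\to0$, and hence also in expectation.

By (S8), an estimate of environment $\kappa$ with error $\varepsilon$ on $K$ determines $W_\kappa$ to within $\varepsilon/\min_K|g_1|$. For small $\varepsilon$, this succeeds with probability at most $\delta$ on average over $a$, and hence for some $a$. ∎

**Non-uniqueness of exact fits.** For any data with $q<\kappa$, choose a small $a\ne0$ with $\ell_e(h^a)=0$ for $e\le q$. The fields (S8) then fit every trajectory. They differ from the true field whenever $H^a(\cdot,c_e)$ is nonconstant, which holds for almost every $c_e$.

Suppose now that smooth nonlinear dependence on $c$ is allowed, and let $q$ be arbitrary. Take a nontrivial law $H$ and a bump function $\chi$ on $\mathcal C$ that vanishes near $c_1,\dots,c_q$. For small $\lambda$, the conserved map $c\mapsto c+\lambda\chi(c)H(x,c)\mathbf e_1$ is a diffeomorphism for each $x$. Using it in place of $\Phi^a$ gives a different family that fits all the data.

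### D.2 Proof of Proposition 3

Fix a smooth map $\chi:\mathbb R^d\to\mathbb R^d$, supported in the open unit ball, with $\chi(0)=0$ and $D\chi(0)=I$. For a ball of center $z$ and radius $\rho\le1$ inside $K$, put
$$\psi(x)=x+\lambda\rho^{s+1}\chi\big((x-z)/\rho\big),$$
where $\lambda>0$ is small and fixed. These diffeomorphisms and their inverses are uniformly bounded in $W^{s+1,\infty}$.

The class consists of the original system and its images under these maps, with the initial states transported as well. Pulling a hypothesis back by $\psi$ changes $B$ and all errors by bounded factors. So Theorem 1 holds on this class with a common constant.

There are at most $2nm$ snapshots, and $K$ contains at least $\rho^{-d}/C$ disjoint balls of radius $\rho$. Take $\rho$ to be a small multiple of $(nm)^{-1/d}$. Then one of these balls contains no snapshot with probability at least $3/4$. On that event, the original and transported systems give identical data and contexts.

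At the center $z$, the two fields of environment 1 differ by $\lambda\rho^sf_{c_1}(z)$. Since $c_1$ has a density and (A2) holds, we have $|f_{c_1}(z)|\ge1/C$ with probability at least $3/4$, uniformly in $z\in K$.

With probability at least $1/2$, the learner therefore errs by at least $\rho^s/C$ for one of the two systems. For at least one of them, this happens with probability at least $1/4$. ∎

## E Proof of Theorem 3

Almost surely, the sampled triples are dense in $\mathcal C\times U\times U$. Fix such a sample, and call a hypothesis *correct* if it satisfies the conclusion of the theorem.

Fitted contexts lie in a compact set. So a hypothesis that fits all first trajectories fits, with some $\hat c$, every compact arc of duration less than $T$ with context in $\mathcal C$. If it also fits all second trajectories, it fits every pair of such arcs sharing a context, with a common $\hat c$.

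**Step 1: a hypothesis that fits all first and second trajectories is correct.** By (A2′), choose $x_*$, $c_*\in\mathcal C$ and small positive times $t_1,\dots,t_k$ such that the stacked matrix $(G(\varphi_{t_i}^{c_*}x_*))_i$ is injective. For $c$ near $c_*$, let $S(c)$ be the set of $|\hat c|\le B$ that fit the arc of $f_c$ from $x_*$ up to time $\max_i t_i$. This set is nonempty and convex.

Let $\hat c\in S(c)$ and $\hat c'\in S(c')$. Grönwall's inequality for the fitted equation shows that the two arcs, and their velocities, differ by at most $C|\hat c-\hat c'|$. Injectivity of the stacked matrix then gives $|c-c'|\le C|\hat c-\hat c'|$.

The sets $S(c)$ are thus the fibers of a Lipschitz map between subsets of $\mathbb R^k$. By the area formula, almost every fiber is countable. Being convex, it is a single point.

For such a $c$, that point must also fit every second arc, so $\hat f+\hat G\hat c=f_c$ on $U$. Taking $k+1$ affinely independent such contexts shows that the fitted affine space contains the true one. The true space has dimension $k$ by (A2′), so they coincide.

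**Step 2: normalization.** Suppose that for each $q$ some incorrect hypothesis fits the data in the theorem. By Arzelà–Ascoli and Step 1, a subsequence converges locally uniformly to a correct hypothesis.

Choose a linear map $\Lambda$ from vector fields to $\mathbb R^k$, using finitely many point evaluations, with $\Lambda G=I$. For large $q$, reparametrize the fitted contexts affinely so that $\Lambda\hat G^q=I$ and $\Lambda\hat f^q=\Lambda f$. Then
$$Z^q=(\hat f^q-f,\ \hat G^q-G)$$
tends to zero locally uniformly, is not identically zero, and satisfies $\Lambda Z^q=0$. Along each arc as above,
$$Z^q\bar c=\hat G^qb,\qquad b=c-\hat c\ \text{ constant}.\tag{S9}$$

The function $Z^q$ cannot vanish on an open set. Otherwise (A2′) and (S9) would give $b=0$ for a dense set of the contexts whose arcs from a given point enter that set. The interior of the zero set would then satisfy (P), forcing $Z^q\equiv0$.

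Fix a closed ball $V\subset U$ and put $Y^q=Z^q/\sup_V|Z^q|$.

**Step 3: compactness.** By (S9), $Y^q$ has zero defect with respect to $E=\hat G^q$. Since $\hat G^q\to G$, a choice that is admissible for $G$ is admissible for $\hat G^q$ when $q$ is large, with uniformly bounded coefficients in (S1). So the set of points near which $Y^q$ is eventually uniformly bounded satisfies (P). It contains the interior of $V$, and therefore equals $U$.

On the tuples $\omega_b$ of Lemma S3 for $E=G$, the stacked matrices are uniformly injective. The normalized vectors $b/\sup_V|Z^q|$ in (S9) are thus bounded. Hence the defect of $Y^q$ with respect to $G$ tends to zero uniformly on those tuples.

By (S3), a subsequence of $Y^q$ converges locally uniformly to a continuous $Y$, with $\sup_V|Y|=1$ and $\Lambda Y=0$.

**Step 4: contradiction.** Take an environment with $(x_e,c_e)$ near $(x_*,c_*)$. For $q\ge e$, (S9) holds on both of its trajectories with the same $b$. Passing to the limit gives
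$$Y(x'_e)\bar c_e=G(x'_e)\,b(x_e,c_e),$$
where $b(x,c)$ is the continuous function obtained by applying the stacked pseudo-inverse to $(Y(\varphi^c_{t_i}x)\bar c)_i$.

By density, $Y\bar c=G\,b(x_*,c)$ on $U$ for every $c$ near $c_*$. Applying $\Lambda$ gives $b(x_*,c)=0$. So $Y\bar c=0$ for an open set of contexts, and $Y=0$. This contradicts $\sup_V|Y|=1$. ∎
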